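\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.2in]{geometry}
\usepackage{microtype}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}

\title{The Exchange Rate Between Building Probes and Running Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Identifying a black-box model among $M$ candidates has two costs: a one-time cost for constructing probes, and the number of probes that a sequential test then sends. Das and Gupta posed the problem of minimizing the second cost under a budget on the first, and studied a set cover surrogate for it. We determine the approximability of the original problem. For any finite response laws, any prior, any error level $\delta$, and any $k\in[2,M]$, we efficiently find a design and a test with error at most $(1+\eps)\delta$. The test is longer than the optimum by a factor $O(k\log M)$, and the design exceeds the budget by a factor
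\[
O\!\left(\frac{\log M}{\log k}+\log\log M+\log\min\{M,1/\delta\}\right).
\]
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, each of the three terms is necessary for $k\geq\log M$ and $1/M\leq\delta\leq1/8$. When $\delta=1/M$, the best possible factors are both $\Theta(\log M)$. No separation margin is assumed, and the guarantee can also be obtained from calibration samples. The main tool is a R\'enyi information inequality that allows probe modules to be scored one at a time, even though the optimal test combines them adaptively.
\end{abstract}

\section{Introduction}

Suppose an evaluator will face one of $M$ known language models and must say which one it is. Beforehand, the evaluator pays $C(S)$ to construct a set $S$ of probe modules. During the encounter, evaluations from these modules are chosen adaptively. Let $V_\delta(S)$ be the least expected number of evaluations that achieves error $\delta$. Das and Gupta \cite[Section~3.1]{dasgupta} define the \emph{exact outer problem}
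\[
V_\delta^\star(B):=\min_{S:\,C(S)\leq B}V_\delta(S).
\]
Their results concern a surrogate: find a cheapest design that separates every pair of candidates by a fixed margin. The two objectives can be far apart. Let one module, of cost $1$, contain the questions ``is it model $i$?'', and let another, of cost $1.01$, reveal the model. Both have maximal margin, so the surrogate selects the first. Under a uniform prior with $\delta\leq1/2$, it needs $\Omega(M)$ evaluations where one would do.

We treat the exact problem. Say that an algorithm has factors $(\alpha,\beta)$ if it spends at most $\alpha B$ on construction and obtains error $(1+\eps)\delta$ with at most $\beta V_\delta^\star(B)$ expected evaluations, where $\eps\in(0,1]$ is fixed. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Theorems~\ref{thm:main} and~\ref{thm:hard} show that, for $\beta\geq\log^2M$ and $1/M\leq\delta\leq1/8$, the best efficiently attainable budget factor is
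\begin{equation}
\alpha=\Theta\!\left(\frac{\log M}{\log\beta}+\log\log M+\log\frac1\delta\right).
\label{eq:law}
\end{equation}
They also show that $\alpha,\beta=O(\log M)$ is attainable for every $\delta$, and that neither factor can be improved at $\delta=1/M$.

At a fixed error level, \eqref{eq:law} says that the $\log M$ barrier of set cover does not apply: a budget factor $O(\log\log M)$ suffices when $\beta=M^{0.01}$. A near-optimal test, with polylogarithmic $\beta$, forces $\alpha=\Omega(\log M/\log\log M)$. The first term of \eqref{eq:law} is thus the price of solving the two levels together.

Earlier guarantees concern one level at a time. With the actions fixed, asymptotically optimal tests go back to \cite{chernoff}; see also \cite{naghshvar}. For noiseless responses an $O(\log M)$ approximation is known \cite{gnr,szyfelbein}. For Bernoulli or Gaussian responses, Gan, Jia, and Li \cite[Theorem~2]{gan} obtain $O(\sigma^{-1}\log(M/\delta)\log M)$ under a per-candidate error constraint, where $\sigma$ is a lower bound on all nonzero divergences. None of these results charges for construction. Conversely, test set selection \cite{berman} and information source selection \cite{bhargav} do not optimize the length of an adaptive test. We know of no earlier approximation guarantee for $V_\delta^\star(B)$, even without noise.

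\section{Identification under a fixed design}
\label{sec:inner}

\subsection{Experiment and value}

We use the model of \cite{dasgupta} with finitely many responses. Let $M\geq3$. The unknown index $I^\star\in[M]$ has prior $b$, sorted so that $b_1\geq\dots\geq b_M>0$. There is a finite set $\cA$ of evaluations. Under candidate $i$, each use of $a\in\cA$ returns a fresh response in $[K]$ with law $P_i^a$.

There is a finite set $\cU$ of modules, and $U:=|\cU|$. Module $u$ costs $\kappa_u>0$ and provides evaluations $\cA_u\subseteq\cA$. Modules may overlap. A design $S\subseteq\cU$ has cost $C(S):=\sum_{u\in S}\kappa_u$ and evaluations $\cA_S:=\bigcup_{u\in S}\cA_u$.

\begin{definition}[Value of a design]
A procedure on $S$ chooses evaluations in $\cA_S$ adaptively, possibly at random, stops after $\tau$ of them, and declares $\widehat I$. Its \emph{error} is $\PP(\widehat I\neq I^\star)$ and its \emph{length} is $\E\tau$. The value $V_\delta(S)$ is the infimum of the lengths of procedures on $S$ with error at most $\delta$.
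\end{definition}

We write $\PP_i,\E_i$ for conditioning on $I^\star=i$, and $|n|$ for the sum of a nonnegative vector $n$. Logarithms are natural. The notation $O_\eps$ hides factors polynomial in $1/\eps$. In the proofs, $1/\eps$ is an integer of size at least $10$, and $\gamma:=\eps^4/16$.

\subsection{A change of measure}

For $s\in(0,1/2]$ and laws $P,Q$ on a countable set, define
\[
d_s(P,Q):=1-\sum_yP(y)^{1-s}Q(y)^s,\qquad h:=d_{1/2}.
\]
Let $Y\sim P$ and $\xi:=(Q(Y)/P(Y))^s$. Jensen's inequality gives $\E\xi^2\leq1$ and $\E\xi\leq(1-h)^{2s}\leq1-2sh$. Hence
\begin{equation}
\E\xi=1-d_s,\qquad \E(1-\xi)^2\leq2d_s,\qquad d_s\geq2sh.
\label{eq:ds}
\end{equation}

\begin{lemma}[Cost of changing a probability]
\label{lem:change}
Let a procedure stop almost surely under each of two response families $(P^a)$ and $(Q^a)$. Let $n_a$ be its expected number of uses of $a$ under the first. If an event determined at stopping has probabilities $p$ and $q$ under the two families, then
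\begin{align*}
p\bigl(1-(q/p)^s\bigr)^2&\leq2\sum_an_ad_s(P^a,Q^a)&&\text{when }q<p,\\
(p-q)^2&\leq8\sum_an_ah(P^a,Q^a)&&\text{in all cases}.
\end{align*}
\end{lemma}

\begin{proof}
Let $g(z):=\max\{1-z,0\}^2$. For $z\geq1$ we have $\E g(z\xi)\leq\E(1-\xi)^2\leq2d_s$. For $0\leq z<1$,
\[
\E g(z\xi)\leq\E(1-z\xi)^2\leq1-2z(1-d_s)+z^2\leq g(z)+2d_s.
\]
Let $Z$ be the product of the variables $\xi$ along a run under $P$. Summing the one-step bounds gives $\E g(Z)\leq2\sum_an_ad_s(P^a,Q^a)$. By H\"older's inequality, the conditional mean of $Z$ on the event is at most $(q/p)^s$. Since $g$ is convex and nonincreasing, the first claim follows. For the second, take $s=1/2$, pass to the complement if necessary, and use $|p-q|\leq2|\sqrt p-\sqrt q|$.
\end{proof}

\subsection{What an accurate procedure must observe}

In this subsection, fix a design $S$ and a procedure on it with finite length and error at most $\delta$. Such a procedure may give up on some candidates. We first isolate those that it does distinguish.

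\begin{lemma}[Retained candidates]
\label{lem:retain}
There are a set $G^\star\subseteq[M]$ with $b(G^\star)\geq1-(1+3\eps)\delta$ and disjoint sets $O_i\ni i$, for $i\in G^\star$, with the following properties. For each $i\in G^\star$, we have $\PP_i(\widehat I\in O_i)\geq\eps$. For each $i\in G^\star$ and $j<i$, the laws of $\widehat I$ under $i$ and $j$ have total variation distance greater than $\eps^2$.
\end{lemma}

\begin{proof}
Whenever some $j<i$ has output law within $\eps^2$ of that of $i$, make one such $j$ the parent of $i$. This defines a forest. For a root $j$, let $O_j$ contain the vertices of its tree at depth at most $1/\eps$. Put $\sigma_i:=\PP_i(\widehat I=i)$ and $\sigma'_j:=\PP_j(\widehat I\in O_j)$. Let $G^\star$ consist of the roots with $\sigma_j'\geq\eps$. Only the mass bound needs proof.

If $j$ is an ancestor of $i$ within $1/\eps$ steps, then $b_j\PP_j(\widehat I=i)\geq b_i(\sigma_i-\eps)$. For a vertex of depth at most $1/\eps$, apply this to its root. For a deeper vertex, average it over the nearest $1/\eps$ ancestors. Since $\sum_{i\neq j}b_j\PP_j(\widehat I=i)\leq\delta$, we obtain
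\[
\sum_{i\text{ not a root}}b_i(\sigma_i-\eps)\leq\sum_{j\text{ root}}b_j(\sigma_j'-\sigma_j)+\eps\delta.
\]
Consequently,
\begin{align*}
(1-\eps)\bigl(1-b(G^\star)\bigr)
&\leq\sum_{i\text{ not a root}}b_i(1-\eps)+\sum_{j\text{ root}}b_j(1-\sigma_j')\\
&\leq\sum_ib_i(1-\sigma_i)+\eps\delta\leq(1+\eps)\delta.\qedhere
\end{align*}
\end{proof}

Set $\lambda_j:=\max\{2,\log(\eps b_j/\delta)\}$. Fix rational numbers $D_{ij}^a$ with
\[
\tfrac12d_{1/\lambda_j}(P_i^a,P_j^a)\leq D_{ij}^a\leq d_{1/\lambda_j}(P_i^a,P_j^a).
\]
For an integer $T\geq1$, let $H_T:=\{i\in G^\star:\E_i\tau\leq\eps T/4\}$.

\begin{lemma}[Necessary evidence]
\label{lem:evidence}
\leavevmode
\begin{enumerate}
\item Let $n_a^i$ be the expected number of uses of $a$ under $i$. If $i\neq j$ and $\max\{i,j\}\in G^\star$, then $\sum_an_a^iD_{ij}^a\geq\gamma$.
\item For every family of laws $(Q^a)_{a\in\cA_S}$ and every $T$, there are a vector $n\geq0$ on $\cA_S$ with $|n|\leq T$ and a list $\cL\subseteq[M]$ of at most $4/\eps$ candidates such that
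\[
\sum_an_ah(P_i^a,Q^a)\geq\gamma\qquad\text{for all }i\in H_T\setminus\cL.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\lambda_j=2$, the first claim follows from the total variation bound in Lemma~\ref{lem:retain} and from Lemma~\ref{lem:change}. If $\lambda_j>2$, then $b_j>(1+3\eps)\delta$. Thus $j$ and all smaller indices belong to $G^\star$, and so $i,j\in G^\star$. In particular $j\notin O_i$. The event $\{\widehat I\in O_i\}$ has probability $p\geq\eps$ under $i$ and $q\leq\delta/b_j=\eps e^{-\lambda_j}$ under $j$. Lemma~\ref{lem:change} gives $\sum_an_a^iD_{ij}^a\geq\eps(1-1/e)^2/4\geq\gamma$.

For the second claim, run the procedure against $Q$ for at most $T$ steps, extending it arbitrarily to histories of probability zero. Let $n$ be the expected counts. The events $F_i:=\{\tau\leq T,\widehat I\in O_i\}$ are disjoint. Let $\cL$ contain the indices for which $F_i$ has probability above $\eps/4$ under $Q$. For $i\in H_T$, Markov's inequality gives $\PP_i(F_i)\geq3\eps/4$. If also $i\notin\cL$, Lemma~\ref{lem:change} bounds the sum below by $\eps^2/32\geq\gamma$.
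\end{proof}

\section{Outer probe design}
\label{sec:outer}

\subsection{The guarantee}

All input numbers are rational. We call an algorithm \emph{efficient} if its running time is polynomial in the input length, $1/\eps$, $1/\delta$, and $V_\delta^\star(B)$. The last two parameters enter because the algorithm simulates tests.

\begin{theorem}[Building versus running]
\label{thm:main}
There is an efficient randomized algorithm with the following property. Given $\eps\in(0,1]$, $\delta\in(0,1)$, $k\in[2,M]$, and an instance with $V_\delta^\star(B)<\infty$, it returns a design $\widehat S$ and an efficiently executable procedure on $\widehat S$. With probability at least $3/4$, the output satisfies
\begin{align*}
C(\widehat S)&\leq O_\eps\!\left(\frac{\log M}{\log k}+\log\log M+\log\min\{M,1/\delta\}\right)B,\\
\E\tau&\leq O_\eps(k\log M)\,V_\delta^\star(B),\qquad
\PP(\widehat I\neq I^\star)\leq(1+\eps)\delta.
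\end{align*}
\end{theorem}

The design is sampled from a solution of a linear program. The procedure searches greedily for plausible candidates and then checks them by likelihood ratios, in the spirit of \cite{chernoff}. The difficulty is that the design is fixed in advance, while the search may reach exponentially many posteriors. Lemma~\ref{lem:key} supplies a linear constraint for each of them, and simulation finds the constraints that matter.

Throughout this section,
\begin{equation}
\frac1s:=\max\left\{2,\left\lceil\frac{\log k}3\right\rceil\right\},\quad
\rho:=\frac s{1-s},\quad
\nu:=\left(\frac{\eps^2s}{64}\right)^2,\quad
\theta_T:=\frac{\gamma\eps s^2e^{-2/s}}{8T}.
\label{eq:parameters}
\end{equation}
Note that $s\leq\rho\leq2s$ and $1+\rho=1/(1-s)$.

\subsection{A R\'enyi potential}

For weights $w\in[0,\infty)^M$, let
\[
\Psi(w):=\Bigl(\sum_iw_i^{1-s}\Bigr)^{1+\rho},\qquad\Phi(w):=\Psi(w)-|w|.
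\]
If $w\neq0$, its \emph{state} is the law $v_i:=w_i^{1-s}/\sum_jw_j^{1-s}$. Then $w_i=\Psi(w)v_i^{1+\rho}$, so
\[
\frac{\Phi(w)}{\Psi(w)}=\phi(v):=\sum_iv_i(1-v_i^\rho).
\]
Both $\Psi$ and $\Phi$ are nonnegative and nondecreasing in each coordinate, because $\partial_i\Psi=v_i^{-\rho}\geq1$. If $|w|=1$, then $\Psi(w)\leq M^\rho$. Call $v$ \emph{diffuse} if $\max_iv_i\leq\nu$. A diffuse state has
\begin{equation}
\phi(v)\geq1-e^{-2s}\geq s.
\label{eq:diffuse}
\end{equation}

Consider an experiment with countably many outcomes and laws $(P_i)$. Outcome $y$ changes the weights to $w_i^y:=w_iP_i(y)$, with state $v^y$. Define the \emph{gain} $\Gamma\in[0,1)$ and the \emph{center} $R$ of the experiment at $v$ by
\[
(1-\Gamma)R(y)=\Bigl(\sum_iv_iP_i(y)^{1-s}\Bigr)^{1+\rho},\qquad\sum_yR(y)=1.
\]
Direct substitution gives
\begin{align}
\sum_y\Psi(w^y)&=(1-\Gamma)\Psi(w),\qquad\sum_y\Phi(w^y)=\Phi(w)-\Gamma\Psi(w),\label{eq:drop}\\
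\sum_iv_id_s(P_i,R)&=1-(1-\Gamma)^{1-s}\leq\Gamma,\label{eq:center}\\
v_i^y&\geq v_i\bigl(P_i(y)/R(y)\bigr)^{1-s}\qquad\text{when }R(y)>0.\label{eq:update}
\end{align}

\begin{remark}[Information-theoretic background]
These objects are classical. The quantity $-\log(1-\Gamma)$ is Gallager's function \cite{gallager}, $R$ is Sibson's center \cite{sibson}, and $\Psi$ controls guessing moments \cite{arikan}. R\'enyi entropy was used for greedy query selection, with a different objective, in \cite{bellala}. Here the order $1-s$ sets the exchange rate between the two costs.
\end{remark}

\begin{definition}[Visit]
A \emph{visit} to module $u$ at scale $T$ repeats the following step. If some $a\in\cA_u$ has gain at least $\theta_T$ at the current state, run the first such evaluation and update the weights. Otherwise stop. Let $\Gamma_u(v,T)$ be the gain of the whole transcript of a visit started at $v$.
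\end{definition}

By \eqref{eq:drop}, the sum of $\Psi$ over partial transcripts with $t$ evaluations is at most $e^{-\theta_Tt}\Psi(w)$. Since $\Psi(w^y)\geq w_iP_i(y)$,
\begin{equation}
\PP_i(\text{the visit uses at least }t\text{ evaluations})\leq v_i^{-2}e^{-\theta_Tt}.
\label{eq:visit-tail}
\end{equation}
Thus a visit ends almost surely under every $i$ with $v_i>0$, and $\Gamma_u(v,T)$ is well defined.

\subsection{Scoring modules one at a time}

A procedure may use one module only to decide which evaluation of another module to run. The next lemma shows that the separate gains of the modules are nevertheless large in total.

\begin{lemma}[Separate scoring]
\label{lem:key}
Fix a design $S$ and a procedure on it with finite length and error at most $\delta$. For every integer $T\geq1$ and every diffuse state $v$,
\[
12\sum_{u\in S}\Gamma_u(v,T)\geq\sum_{i\in H_T}v_i(1-v_i^\rho)-\frac{\eps s}8.
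\]
\end{lemma}

\begin{proof}
Discard candidates with $v_i=0$. Imagine visiting every $u\in S$ separately, each time starting from $v$. Let $P_i^u$ be the law of the transcript of $u$ under $i$, let $R^u$ be its center, and put $R:=\bigotimes_{u\in S}R^u$.

\emph{The transcripts determine a small set of candidates.}
Fix $y=(y_u)$ in the support of $R$. Assign each $a\in\cA_S$ to a module $u(a)\in S$ that contains it. Let $Q^a$ be the center of evaluation $a$ at the state $v^{y_{u(a)}}$. The visit stopped at that state, so \eqref{eq:ds} and \eqref{eq:center} give
\[
\sum_iv_i^{y_{u(a)}}h(P_i^a,Q^a)\leq\frac{\theta_T}{2s}.
\]
Apply Lemma~\ref{lem:evidence}(2) to $(Q^a)$, obtaining $n$ and $\cL(y)$. Define
\[
\cD(y):=\{i\in H_T\setminus\cL(y):v_i^{y_u}\geq e^{-1/s}v_i\text{ for all }u\in S\}.
\]
Then
\[
\gamma\,v(\cD(y))\leq\sum_an_a\sum_{i\in\cD(y)}v_ih(P_i^a,Q^a)\leq\frac{e^{1/s}T\theta_T}{2s}.
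\]
By \eqref{eq:parameters},
\begin{equation}
v(\cD(y))\leq e^{-1/s}\frac{\eps s}{16},\qquad
\sum_{i\in\cL(y)}\sqrt{v_i}\leq\frac{4\sqrt\nu}\eps=\frac{\eps s}{16}.
\label{eq:small-set}
\end{equation}

\emph{A candidate that is rarely in this set contributes a large gain.}
Fix $i\in H_T$, and put
\[
q_i:=R\{y:i\in\cL(y)\cup\cD(y)\},\qquad\Delta_i:=\sum_{u\in S}d_s(P_i^u,R^u).
\]
Draw $Y_u\sim P_i^u$ independently. Let $\xi_u:=(R^u(Y_u)/P_i^u(Y_u))^s$ and $Z:=\prod_u\xi_u$. Independence gives $\E Z\geq1-\Delta_i$.

If $\xi_u\leq e$ for all $u$, then \eqref{eq:update} implies $i\in\cL(Y)\cup\cD(Y)$. By H\"older's inequality, this event contributes at most $q_i^s$ to $\E Z$. For the remaining event, note that $\xi\leq(\xi-1)^2$ when $\xi>e$. Independence and \eqref{eq:ds} therefore give
\[
\E[Z;\,\xi_u>e]\leq\E(\xi_u-1)^2\leq2d_s(P_i^u,R^u).
\]
Summing over $u$ yields $1-\Delta_i\leq q_i^s+2\Delta_i$. With \eqref{eq:center}, this proves
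\begin{equation}
3\sum_{u\in S}\Gamma_u(v,T)\geq\sum_{i\in H_T}v_i(1-q_i^s).
\label{eq:gain-q}
\end{equation}

\emph{Most candidates are rarely in the set.}
Let $\bar q_i:=\max\{\sqrt{v_i},e^{-1/s}\}$. Averaging \eqref{eq:small-set} under $R$ gives $\sum_{i\in H_T}v_iq_i/\bar q_i\leq\eps s/8$. Hence the candidates with $q_i>\bar q_i$ have $v$-mass at most $\eps s/8$. For the others, $\rho\leq2s$ gives
\[
1-q_i^s\geq\min\{1-v_i^{s/2},\,1-1/e\}\geq\tfrac14(1-v_i^\rho).
\]
Substituting in \eqref{eq:gain-q} completes the proof.
\end{proof}

\subsection{A linear relaxation}

Let $V\in\{1,2,4,\dots\}$ be a guess for the optimal value. We use variables $x_u\in[0,1]$ for building module $u$, $z_i\in[0,1]$ for retaining candidate $i$, $t_i\geq0$ for its expected test length, and $n_{ua}^i\geq0$ for $a\in\cA_u$. The explicit constraints are
\begin{equation}
\begin{gathered}
\sum_u\kappa_ux_u\leq B,\qquad\sum_ib_it_i\leq V,\qquad\sum_ib_i(1-z_i)\leq(1+3\eps)\delta,\\
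\sum_{u,a}n_{ua}^i\leq\frac{t_i}\gamma,\qquad
\sum_u\min\Bigl\{x_u,\sum_{a\in\cA_u}n_{ua}^iD_{ij}^a\Bigr\}\geq z_{\max\{i,j\}}\quad(i\neq j).
\end{gathered}
\label{eq:lp}
\end{equation}
The minima are linearized with auxiliary variables. For every diffuse $v$ and every $T$, we also impose
\begin{equation}
12\sum_ux_u\Gamma_u(v,T)\geq\sum_iv_i(1-v_i^\rho)\left(z_i-\frac{4t_i}{\eps T}\right)-\frac{\eps s}8.
\label{eq:cut}
\end{equation}

Suppose $V>V_\delta^\star(B)$. Take a design $S$ of cost at most $B$ and a procedure on it with error at most $\delta$ and length at most $V$. Let $x$ and $z$ be the indicators of $S$ and $G^\star$, and let $t_i=\E_i\tau$. Set $n^i_{u(a),a}=n_a^i/\gamma$ for one module $u(a)\in S$ containing $a$, with all other entries zero. This \emph{reference point} satisfies \eqref{eq:lp} by Lemmas~\ref{lem:retain} and~\ref{lem:evidence}(1). It satisfies \eqref{eq:cut} by Lemma~\ref{lem:key}, because
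\begin{equation}
z_i-\frac{4t_i}{\eps T}\leq\mathbf 1\{i\in H_T\}.
\label{eq:indicator}
\end{equation}

Now take any point satisfying \eqref{eq:lp}. Let
\[
G:=\{i:z_i\geq\eps,\ t_i\leq V/(\eps\delta)\}.
\]
Place $i\in G$ in the class $G_\ell$, where $\ell\geq0$ is the least integer with $t_i\leq2^\ell V$. Put $T_\ell:=8\cdot2^\ell V/\eps^2$. Markov's inequality and \eqref{eq:lp} give
\begin{equation}
1-b(G)\leq(1+6\eps)\delta,\qquad\sum_\ell2^\ell b(G_\ell)\leq3.
\label{eq:classes}
\end{equation}
Set
\begin{equation}
\mu:=\frac{\eps^2}{1000\min\{M,1/\delta\}},\qquad
r:=\left\lceil\frac{48}\eps\log\frac{M^\rho}{s\mu}\right\rceil.
\label{eq:r}
\end{equation}
The three factors inside this logarithm produce the three terms in Theorem~\ref{thm:main}.

A \emph{schedule} is a sequence of $rU$ independent slots. Each slot holds module $u$ with probability $x_u/U$ and is otherwise blank. The design $\widehat S$ consists of the modules in two independent schedules $\omega$ and $\omega'$. Thus
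\begin{equation}
\E\,C(\widehat S)\leq2rB.
\label{eq:design-cost}
\end{equation}

\subsection{Searching within a class}

For a nonempty class $G_\ell$, define a law $\pi$ on $G_\ell$ by
\[
\pi_i:=\frac{b_i}{2b(G_\ell)}+\frac1{2|G_\ell|}.
\]

\begin{definition}[Search]
A \emph{search} of $G_\ell$ starts with $w=\pi$ and visits the modules of $\omega$ in order, at scale $T_\ell$. Before each slot, and after the last, it does the following: while the state is not diffuse, it \emph{nominates} a candidate of largest weight and sets that weight to zero. The search stops at once if $w=0$ or if it has used $\lceil r/\theta_{T_\ell}\rceil$ evaluations.
\end{definition}

Call a diffuse state $v$ \emph{productive} if $\sum_ux_u\Gamma_u(v,T_\ell)\geq\eps\phi(v)/48$. Call a point satisfying \eqref{eq:lp} \emph{usable} if the following holds for every nonempty class: with $\omega$ random and $I^\star\sim\pi$, the probability that some slot of the search begins at an unproductive state is at most $\mu$.

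\begin{lemma}[Finding a usable point]
\label{lem:solve}
For $p\in(0,1)$, there is an algorithm that, with probability at least $1-p$, either returns a usable point or correctly reports that $V\leq V_\delta^\star(B)$. Its running time is polynomial in the input length, $V$, $1/\eps$, $1/\delta$, and $\log(1/p)$.
\end{lemma}

\begin{proof}
We use the round-or-cut method \cite{carr}. Suppose that each query point of the ellipsoid algorithm is answered by a violated rational inequality of polynomially bounded length. Then, after polynomially many queries, it concludes that the returned inequalities are inconsistent \cite[Section~6.4]{gls}. We only return inequalities that hold at the reference point whenever that point exists.

Given a query point, first test \eqref{eq:lp}. If it holds, simulate independent searches of every nonempty class, with fresh $\omega$ and $I^\star\sim\pi$. At each state $v$ where a slot begins, form \eqref{eq:cut} with $T=T_\ell$. Round each $\Gamma_u$ up and each $v_i(1-v_i^\rho)$ down to a nonnegative rational, with error at most $\iota:=\eps s/(96U+8M)$. By \eqref{eq:indicator}, the rounded inequality still holds at the reference point. Return it if it is violated. If no violation is found, accept the query point.

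On $G_\ell$, the factor $z_i-4t_i/(\eps T_\ell)$ lies in $[\eps/2,1]$. By \eqref{eq:diffuse}, an unproductive state therefore violates \eqref{eq:cut} by more than
\[
\frac{\eps\phi(v)}2-\frac{\eps s}8-\frac{\eps\phi(v)}4\geq\frac{\eps s}8=(12U+M)\iota.
\]
So it also violates the rounded inequality. With $j$ simulations per class, a point that is not usable is accepted with probability at most $e^{-\mu j}$.

It remains to estimate $\Gamma_u$. Draw $i\sim v$ and simulate a visit, with transcript $y$. The ratio
\[
\Bigl(\sum_jv_jP_j^u(y)^{1-s}\Bigr)^{1+\rho}\Big/\sum_jv_jP_j^u(y)
\]
lies in $[0,1]$ and has mean $1-\Gamma_u$. By \eqref{eq:visit-tail}, the simulation reaches $t$ steps with probability at most $Me^{-\theta_{T_\ell}t/2}$. It may thus be cut off after $O(\theta_{T_\ell}^{-1}\log(M/\iota))$ steps, with bias at most $\iota/10$. This is polynomial because $T_\ell\leq16V/(\eps^3\delta)$. Hoeffding's inequality and a union bound over all queries complete the proof.
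\end{proof}

\begin{lemma}[Search guarantee]
\label{lem:search}
Fix a usable point and a nonempty class, and let $I^\star\sim\pi$.
\begin{enumerate}
\item Averaged over $\omega$, the probability that $I^\star$ is never nominated is at most $3\mu$.
\item For every $\omega$, the probability that $I^\star$ is nominated, but not among the first $j$ nominees, is at most $e^{-\nu j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the schedule, the weight $w_i$ at a history is the probability of reaching that history with $I^\star=i$ not yet nominated.

Consider a slot that begins at a productive state. Its content is independent of the past. Average over that content and sum over the transcripts. By \eqref{eq:drop}, the potential $\Phi(w)$ is replaced by
\[
\Phi(w)-\frac{\Psi(w)}U\sum_ux_u\Gamma_u(v,T_\ell)\leq\left(1-\frac\eps{48U}\right)\Phi(w).
\]
Nominations and the removal of stopped histories only reduce this sum. Hence the expected sum of $\Phi$ over histories that complete the schedule through productive states is at most $M^\rho e^{-\eps r/48}\leq s\mu$. At these histories $|w|\leq\Psi(w)\leq\Phi(w)/s$, by \eqref{eq:diffuse}. They contribute at most $\mu$ to the failure probability.

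Each evaluation has gain at least $\theta_{T_\ell}$. The sum of $\Psi$, and hence of $|w|$, over histories that reach the evaluation limit is therefore at most $M^\rho e^{-r}\leq\mu$. Unproductive states contribute at most another $\mu$. This proves the first claim.

If $i$ is nominated at state $v$, then
\[
\frac{w_i}{|w|}=\frac{v_i^{1+\rho}}{\sum_jv_j^{1+\rho}}\geq v_i>\nu.
\]
Thus each nominee is correct with conditional probability at least $\nu$, given that the earlier ones were wrong. This proves the second claim.
\end{proof}

\subsection{Checking a nominee}

Let $X_u$ count the occurrences of $u$ in the second schedule $\omega'$. For $i,j\in G$, define
\[
\Lambda:=\log\frac{44M^2}\eps,\qquad
\eta_j:=e^{-\lambda_j}\left(\frac\eps{2M}\right)^2,\qquad
N_a^i:=\frac{2\Lambda}{\eps r}\sum_{u:\,x_u>0,\ a\in\cA_u}\frac{X_un_{ua}^i}{x_u}.
\]
The vector $N^i$ is supported on $\cA_{\widehat S}$, and $\E|N^i|\leq2\Lambda t_i/(\eps\gamma)$. Call an ordered pair of distinct $i,j\in G$ \emph{resolved} if $\sum_aN_a^iD_{ij}^a\geq\Lambda$.

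An \emph{$m$-fold check} of $i$ runs $\lceil m|N^i|\rceil$ evaluations, drawn independently in proportion to $N^i$. Let $\mathsf p_j$ be the likelihood of the responses under $j$. The check accepts if $\mathsf p_j\leq\eta_j^m\mathsf p_i$ for every resolved pair $(i,j)$.

\begin{lemma}[Check guarantee]
\label{lem:check}
Each pair is unresolved with probability at most $(s\mu)^6$. For every $\omega'$, an $m$-fold check of $i$ rejects under $i$ with probability at most $8^{-m}$. If $(i,j)$ is resolved, it accepts under $j$ with probability at most $\eta_j^m$.
\end{lemma}

\begin{proof}
The quantity $\sum_uX_u\min\{1,\sum_an_{ua}^iD_{ij}^a/x_u\}$ is a sum of $rU$ independent variables in $[0,1]$. Its mean is at least $\eps r$ by \eqref{eq:lp}. If it is at least $\eps r/2$, the pair is resolved. Chernoff's inequality bounds the contrary probability by $e^{-\eps r/8}\leq(s\mu)^6$.

For a resolved pair, $\E_i(\mathsf p_j/\mathsf p_i)^{1/\lambda_j}\leq e^{-m\Lambda}$. Also $\eta_j^{-1/\lambda_j}\leq2eM/\eps$. Markov's inequality gives $\PP_i(\mathsf p_j>\eta_j^m\mathsf p_i)\leq(8M)^{-m}$, and we sum over $j$. The last claim follows by summing $\mathsf p_j\leq\eta_j^m\mathsf p_i$ over the accepting outcomes.
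\end{proof}

\subsection{The complete procedure}

For $m\geq1$, \emph{attempt} $(\ell,m)$ performs $m$ searches of $G_\ell$, all with the same schedule $\omega$ and with fresh responses. It collects the first $\lceil3m/\nu\rceil$ nominees of each search, and gives each distinct nominee one $m$-fold check. \emph{Stage} $n$ consists of the attempts with $\ell+m=n$ and $G_\ell\neq\varnothing$.

The procedure runs stages $1,\dots,L$, where $L:=\lceil\log_2(1/(\eps\delta))\rceil$. It stops at the first acceptance and declares that nominee. If nothing is accepted, it declares candidate $1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the theorem with error $(1+18\eps)\delta$ and then rescale $\eps$.

If $1-b_1\leq(1+\eps)\delta$, build nothing and declare candidate $1$. Otherwise every procedure with error at most $\delta$ has $\PP(\tau=0)\leq1/(1+\eps)$, so $V_\delta^\star(B)\geq\eps/2$. Apply Lemma~\ref{lem:solve} for $V=1,2,4,\dots$, with $p=1/(40V)$. Except with probability $1/20$, this gives a usable point with $V=O_\eps(V_\delta^\star(B))$. Draw the two schedules. By \eqref{eq:design-cost}, $C(\widehat S)\leq40rB$ except with probability $1/20$. By \eqref{eq:parameters} and \eqref{eq:r}, this is the stated construction bound.

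\emph{Candidates missed by the schedule.}
For $i\in G$, let $f_i(\omega)$ be the probability under $i$ that a search of its class never nominates it. Call $i$ \emph{lost} if $f_i>1/8$. On $G_\ell$ we have $b_i\leq2b(G_\ell)\pi_i$ and $1\leq2|G_\ell|\pi_i$. By Lemma~\ref{lem:search}(1), the lost candidates have expected mass at most $48\mu$ and expected number at most $48\mu M$. Their mass thus exceeds $\eps\delta$ with probability at most
\[
48\mu\min\{M,1/(\eps\delta)\}\leq1/20.
\]
Fix an $\omega$ for which this does not happen. Let $G'$ be $G$ without the lost candidates. By \eqref{eq:classes},
\begin{equation}
1-b(G')\leq(1+7\eps)\delta\leq2\delta.
\label{eq:good-mass}
\end{equation}

\emph{Reaching a late stage.}
Let $i\in G'\cap G_\ell$ and $n=\ell+m\leq L$ with $m\geq1$. If the procedure has accepted nothing after stage $n$, then attempt $(\ell,m)$ did not accept $i$. Either all its searches missed $i$, or one nominated $i$ too late, or the check rejected. Under $i$, this has probability at most
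\[
\chi_{i,n}:=2\cdot8^{-m}+m\,\PP_i\bigl(\text{a search nominates $i$ after position }\lceil3m/\nu\rceil\bigr).
\]
Set $\chi_{i,n}:=1$ for $0\leq n\leq\ell$. These bounds do not depend on $\omega'$. Lemma~\ref{lem:search}(2) gives
\[
\sum_{i\in G'\cap G_\ell}b_i\chi_{i,\ell+m}\leq b(G_\ell)\bigl(2\cdot8^{-m}+2me^{-3m}\bigr)\leq3\cdot8^{-m}b(G_\ell).
\]
Writing $p_n:=\sum_{i\in G'}b_i\chi_{i,n}$, we conclude from \eqref{eq:classes} that
\begin{equation}
\sum_{n=0}^L2^np_n\leq3\sum_\ell2^\ell b(G_\ell)\leq9.
\label{eq:stage-tail}
\end{equation}

\emph{Length.}
The searches do not depend on $\omega'$. Under any candidate, the expected number of evaluations in a fully executed attempt $(\ell,m)$, averaged over $\omega'$, is therefore at most
\[
m\left\lceil\frac r{\theta_{T_\ell}}\right\rceil+m\left\lceil\frac{3m}\nu\right\rceil\left(\frac{2m\Lambda2^\ell V}{\eps\gamma}+1\right).
\]
Since $\sum_mm^32^{-m}<\infty$, the corresponding bound for stage $n$ is $2^nW$, where
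\[
W=O_\eps\bigl(e^{2/s}s^{-2}(r+\Lambda)\bigr)V=O_\eps(k\log M)V.
\]
Given the candidate and both schedules, stage $n$ uses randomness independent of the event that it is reached. By \eqref{eq:good-mass} and \eqref{eq:stage-tail}, the length averaged over $\omega'$ is at most
\[
\sum_{n=1}^L2^nW(p_{n-1}+2\delta)\leq(18+8/\eps)W.
\]
Except with probability $1/20$, the length is at most $20$ times this bound.

\emph{Error.}
By \eqref{eq:stage-tail}, the probability that $I^\star\in G'$ and nothing is accepted is at most $p_L\leq9\eps\delta$. Each candidate receives at most one $m$-fold check for each $m$. Since $b_je^{-\lambda_j}\leq\delta/\eps$, wrong acceptances on resolved pairs have total probability at most
\[
\sum_{j\in G}b_jM\sum_{m\geq1}\eta_j^m\leq2M\sum_{j\in G}b_j\eta_j\leq\eps\delta.
\]

For unresolved pairs, imagine running the searches of all attempts in advance. This gives at most $4L^4/\nu$ collected nominees, independently of $\omega'$. Let $e(\omega')$ be the probability that $I^\star\in G$ and some such nominee $i\neq I^\star$ has $(i,I^\star)$ unresolved. Lemma~\ref{lem:check} and $L\leq1/(\eps\delta)$ give
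\[
\E\,e(\omega')\leq2^{14}\eps^{-8}\delta^{-4}\mu^6,\qquad\PP(e(\omega')>0)\leq M^2\mu^6.
\]
Use the first bound if $1/\delta\leq M$ and the second otherwise. In both cases \eqref{eq:r} gives $\PP(e(\omega')>\eps\delta)\leq1/20$.

Adding these three errors to \eqref{eq:good-mass} gives $(1+18\eps)\delta$. We have excluded five events, each of probability at most $1/20$.
\end{proof}

\begin{remark}[Numerical precision]
By \eqref{eq:ds}, $d_{1/\lambda_j}$ is at least $1/\lambda_j$ times the squared total variation distance. The numbers $D_{ij}^a$ can therefore be computed in polynomial time. Comparisons with the thresholds $\theta_T$, $\nu$, and $\eta_j^m$ may be decided by deterministic approximations within a factor of two. For example, a visit may run an evaluation only when its gain is at least $\theta_T/2$, and stop only when all gains are below $\theta_T$. This changes only the constants above.
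\end{remark}

\section{Limits of efficient probe design}
\label{sec:hard}

The lower bounds apply even to algorithms that return only a design and are not asked to find a procedure on it.

\begin{theorem}[Matching hardness]
\label{thm:hard}
There is a constant $c>0$ with the following property. Let $\alpha\geq1$, $\beta\geq2$, and $\delta\in[1/M,1/8]$ be functions of $M$ computable in time polynomial in $M$. Suppose that, for all large $M$, one of the following holds:
\begin{enumerate}
\item $\displaystyle\alpha\leq c\left(\frac{\log M}{\log\beta}+\log\log M+\log\frac1\delta\right)$;
\item $\beta\leq c\log(1/\delta)$ and $\alpha\leq(\log M)^{O(1)}$.
\end{enumerate}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm finds, with probability at least $3/4$, a design satisfying
\[
C(S)\leq\alpha B,\qquad V_{2\delta}(S)\leq\beta V_\delta^\star(B).
\]
This holds even when all responses are deterministic and $V_\delta^\star(B)\leq3$.
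\end{theorem}

A Label Cover instance is a bipartite graph with a probability distribution on its edges, an alphabet $\Sigma$, and a partial map $g_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e$ if $g_e$ maps the left label to the right label. Let $n$ bound the instance size and $|\Sigma|$. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies a random edge with probability at most
\begin{itemize}
\item $(\log n)^{-c_0}$, for any fixed $c_0$ \cite[Corollary~1.4]{dinursteurer};
\item $(\log\log n)^{-3}$, even when $\log|\Sigma|\leq(\log\log n)^{O(1)}$ \cite{moshkovitzraz}.
\end{itemize}
The framework below, and the complementary sets in its second and third cases, follow the set cover reduction of Lund and Yannakakis \cite{lund}. The first case uses adaptivity between modules.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $M=n^5$. Under the first hypothesis, $\alpha$ is at most $3c$ times one of the three terms. We choose the construction according to that term. We use the second Label Cover statement when $\alpha\leq3c\log\log M$, and the first otherwise. In either case the soundness is below $10^{-3}\alpha^{-2}$ for large $n$.

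\emph{Common construction.}
The candidates are pairs $(e,z)$, where $e$ is a random edge and $z$ is drawn independently from a set $Z$ specified below. They have total prior mass $0.99$. Padding candidates share the remaining mass and bring the number to $M$. One evaluation, contained in every module, reveals $e$ or identifies the padding candidate.

For each edge $e$ and each \emph{key} $\sigma\in\Sigma$, there are left and right evaluations. They return $\bot$ on candidates that do not belong to $e$. For each vertex and label $\sigma$ there is a module, whose cost is the probability that a random edge meets the vertex. For each incident edge $e$, a left module contains the left evaluations with key $g_e(\sigma)$, if this is defined. A right module contains the right evaluations with key $\sigma$.

In every case below, the left and right evaluations with a common key identify $z$ in two steps. A satisfying labeling thus gives $V_\delta^\star(2)\leq3$. We set $B=2$.

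Let $C(S)\leq2\alpha$. The expected number of labels bought at the endpoints of a random edge is $C(S)$, so it is at most $20\alpha$ with probability at least $0.9$. Call an edge \emph{blocked} if it has at most $20\alpha$ such labels and no key is available on both sides. Suppose the blocked edges have probability below $0.8$. Choosing a random bought label at each vertex then satisfies a random edge with probability at least $0.1/(10\alpha)^2$. This exceeds the soundness, so such a design certifies satisfiability, and the certificate is easy to check.

It therefore suffices to prove that $V_{2\delta}(S)>3\beta$ whenever the blocked edges have probability at least $0.8$. Their candidates then have prior mass at least $3/4$. A procedure with error at most $2\delta\leq1/4$ must succeed with probability at least $2/3$ given that the edge is blocked.

For integers $q,m$, we use a multiset $\Omega\subseteq[q]^\Sigma$ in which every pattern on $j\leq m$ coordinates has frequency between $q^{-j}/2$ and $2q^{-j}$. By Chernoff's inequality and a union bound, $O(q^mm\log(q|\Sigma|))$ uniform samples have this property with probability at least $0.99$. Repeated elements of $\Omega$ are treated as distinct. In all cases $|Z|\leq n^2$ for large $n$.

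\emph{Case 1: $\alpha\leq3c\log M/\log\beta$.}
Take $q=\lceil400\beta\rceil$ and $m=\lfloor20\alpha\rfloor$. For small $c$ we have $q^m\leq n$. Let $z=(f,j)$ be uniform on $Z=\Omega\times[4]$. The left evaluation with key $\sigma$ returns $f_\sigma$. There are $q$ right evaluations with that key. The one indexed by $a\in[q]$ reveals $z$ if $f_\sigma=a$, and returns $\bot$ otherwise.

On a blocked edge, give the procedure all available left responses for free. Conditionally on these, each available right evaluation reveals $z$ with probability at most $4/q$. Once the random choices of the procedure are fixed, its evaluations are determined until $z$ is revealed. Hence $z$ is revealed within $q/24$ steps with probability at most $1/6$. The probability of succeeding without a revelation is at most $1/4$, because $j$ then remains uniform. So $\tau>q/24$ with conditional probability at least $2/3-1/6-1/4=1/4$. It follows that $\E\tau\geq q/128>3\beta$.

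\emph{Case 2: $\alpha\leq3c\log\log M$.}
Take $q=2$ and $m=\lfloor20\alpha\rfloor$. For small $c$, the bound on $|\Sigma|$ gives $|\Omega|\leq\log n$. Let $z$ be uniform on $Z=[4]^\Omega$. The left evaluation with key $\sigma$ reveals the coordinates $z_f$ with $f_\sigma=1$, and the right one reveals those with $f_\sigma=2$. On a blocked edge some coordinate is never revealed. The conditional success probability is at most $1/4$, so $V_{2\delta}(S)=\infty$.

\emph{Case 3: $\alpha\leq3c\log(1/\delta)$, or the second hypothesis holds.}
Take $q=2$ and $m=\lfloor\frac15\log_2(1/\delta)\rfloor$. Then $2^m\leq n$. For small $c$ we have $m\geq20\alpha$ or $m\geq20\beta$, respectively. Let $Z=(\Omega\times[4])\cup\{*\}$, with mass $1/2$ on $*$ and the rest uniform. The left evaluation with key $\sigma$ reveals $z=(f,j)$ if $f_\sigma=1$, and the right one does so if $f_\sigma=2$. All other responses, including those under $*$, are $\bot$.

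On a blocked edge, any available evaluations involving at most $m$ keys all return $\bot$ on a fraction at least $2^{-m-1}$ of $\Omega$. Let $p$ be the probability that the procedure uses at most $m$ keys of the true edge, given that this edge is blocked and $z=*$. Its error is at least
\[
\tfrac34\cdot\tfrac12\cdot2^{-m-1}\cdot\tfrac34\,p\geq2^{-m-3}p.
\]
Since $2\delta\leq2^{1-5m}$, we need $p\leq1/2$. If $m\geq20\alpha$, then $p=1$, so $V_{2\delta}(S)=\infty$. If $m\geq20\beta$, then $\E\tau\geq3m/16>3\beta$.
\end{proof}

For $\beta\geq\log^2M$ and large $M$, Theorem~\ref{thm:main} with $k=\min\{M,\beta^{1/3}\}$ matches the first part of Theorem~\ref{thm:hard}. This proves \eqref{eq:law}. For $\delta=1/M$, the choice $k=2$ matches both parts.

\begin{remark}[Why the error level is relaxed]
Keeping the error exactly $\delta$ leads to the densest subgraph problem. Take a graph with edge set $E$ that contains an $m$-clique, where $m\geq2$ and $|E|>\binom m2$. Let $q=|E|+1$, and use uniform candidates $(e,z_1,z_2)\in E\times[q]^2$. Each vertex is a unit-cost module. It reveals $e$, and also $z_j$ if it is the $j$th endpoint of $e$. A nonempty design $S$ distinguishes $\sum_eq^{|e\cap S|}$ classes of candidates. For $1-\delta=\binom m2/|E|$, it follows that $V_\delta(S)<\infty$ exactly when $S$ spans at least $\binom m2$ edges. Such a design of cost at most $\alpha m$ contains $m$ vertices of edge density at least $1/(2\alpha^2)$. Under the Almost-Exponential Time Hypothesis, \cite[Theorem~1]{manurangsi} therefore rules out deterministic efficient algorithms with $\alpha\leq2^{(\log M)^{1-c_0}}$, for every fixed $c_0>0$ and every finite $\beta$.
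\end{remark}

\begin{remark}[What remains open]
For fixed $\delta$ and $\beta=\Theta(\log M)$, the bounds on $\alpha$ differ by a factor $\log\log M$. We also do not decide whether $\beta=o(\log M)$ is attainable at fixed $\delta$.
\end{remark}

\section{Learning the design from calibration samples}
\label{sec:calibration}

Suppose now that the laws $P_i^a$ are available only through independent samples, as in \cite[Section~4]{dasgupta}. The calibration procedure there requires a gap between two margins. Here the sample size depends instead on the test length to be matched. The following lemma rests on the approximate subadditivity of squared Hellinger distance \cite{jayram}. We prove the form that we need.

\begin{lemma}[Transfer between nearby models]
\label{lem:transfer}
Let a procedure have error at most $\delta$ and length at most $W$ under $(P_i^a)$. Suppose that $h(P_i^a,\widetilde P_i^a)\leq\zeta$ for all $i,a$, where $20W\zeta\leq\eps^2\delta$. Truncate the procedure after $\lfloor W/(\eps\delta)\rfloor$ evaluations. Under $(\widetilde P_i^a)$, it then has error at most $(1+4\eps)\delta$ and length at most $4W$.
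\end{lemma}

\begin{proof}
Under $P$, truncation adds at most $\eps\delta$ to the error. Include $I^\star$ in the history, and let $Z_t$ be the square root of the likelihood ratio of $\widetilde P$ to $P$.

First halt the run as soon as $Z_t>2$. By \eqref{eq:ds}, each earlier step lowers the conditional mean of $Z$ by at most $2\zeta$. The masses $p,\tilde p$ of the halted histories therefore satisfy $\sum(\sqrt p-\sqrt{\tilde p})^2\leq4W\zeta$. A history with $Z_t>2$ has $p+\tilde p\leq5(\sqrt p-\sqrt{\tilde p})^2$, and its continuations contribute at most $p+\tilde p$. For complete histories the sum is thus at most $20W\zeta\leq\eps^2\delta$.

For any function $0\leq f\leq F$ of the history, Minkowski's inequality now gives
\[
\sqrt{\widetilde{\E}f}\leq\sqrt{\E f}+\eps\sqrt{F\delta}.
\]
Apply this to the error indicator and to the truncated stopping time.
\end{proof}

\begin{theorem}[Margin-free calibration]
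\label{thm:calibration}
Let $V\geq1$ be given, with $V_\delta^\star(B)<V$. Then $\widetilde O_\eps(kKV/\delta)$ samples from each $P_i^a$ suffice to obtain the conclusions of Theorem~\ref{thm:main}, with $V$ in place of $V_\delta^\star(B)$ and with probability at least $2/3$. Here $\widetilde O_\eps$ also hides factors polylogarithmic in $M$, $|\cA|$, $K$, $V$, and $1/\delta$.
\end{theorem}

\begin{proof}
Let $W=O_\eps(k\log M)V$, with $W\geq V$, be the length guaranteed by Theorem~\ref{thm:main} when the optimum is at most $4V$. Put $\zeta:=\eps^2\delta/(20W)$. Let $\widetilde P_i^a$ be the empirical law of $n$ samples. Its Kullback--Leibler divergence from $P_i^a$ is at least $2h(P_i^a,\widetilde P_i^a)$, and it exceeds $2\zeta$ with probability at most $(n+1)^Ke^{-2n\zeta}$ \cite[Theorem~11.2.1]{coverthomas}. For the stated $n$, all the distances are therefore at most $\zeta$ with probability at least $19/20$.

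If $(1+4\eps)\delta\geq1$, the empty design suffices. Otherwise, on this event, Lemma~\ref{lem:transfer} shows that the empirical instance has optimum at most $4V$ at budget $B$ and error $(1+4\eps)\delta$. Apply Theorem~\ref{thm:main} to that instance, and transfer its procedure back by Lemma~\ref{lem:transfer}. The result has length at most $4W$ and error $(1+O(\eps))\delta$ under the true laws. Rescaling $\eps$ completes the proof.
\end{proof}

\end{document}
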